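# What point samples of the history can certify: limits of the discretized Razumikhin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Lyapunov–Razumikhin functions are tested against finitely many point samples of the history. Schlaginhaufen showed that the resulting error is quadratic in the grid spacing, under a bound on how fast solutions may decay. We determine what can be certified without this bound, and how many samples are needed with it.

Consider an equation with constant delays whose right-hand side is Lipschitz and differentiable at the equilibrium. We prove that a local exponential certificate of quadratic type with finitely many fixed samples exists if and only if the linearization is strongly delay-independent stable, the ratios of the delays being held fixed. Finer grids, longer windows and the restriction to true solutions do not enlarge this class. In particular, the inverted pendulum with delayed feedback has no such certificate for any gain and any positive delay.

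For $\dot x(t)=-ax(t-1)$ with $0<a\le 1/e$, a fixed window and a fixed warm-up time, order $\sqrt g$ samples are necessary and sufficient, where $g$ is the constant in the decay bound. The lower bound also covers deterministic adaptive sampling. Finally, for commensurate delays and an exponentially stable linearization, a bisection rule passes the test near the equilibrium with $O(\log(1/\varepsilon))$ samples at states of relative size at least $\varepsilon$. In the scalar example this order is optimal, while fixed samples require a power of $1/\varepsilon$.

# 1 Introduction

## 1.1 Motivation

Razumikhin's method asks a function $V$ to decrease only at times when it is nearly as large as on a whole window of the past. A training loss cannot inspect a whole window, so the thesis [1] and its conference version [2] inspect a grid. This is safe, since decrease is then demanded more often. The question is how much is lost.

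Proposition 6.6 of [1] bounds the loss by $O(g\tau_V^2)$. Here $\tau_V$ is the grid spacing, and $g$ bounds the factor by which a solution may shrink over two delay intervals. One might expect the assumption on $g$ to be technical, so that a fine grid on a long window certifies every exponentially stable system. We show that this fails even for $\dot x(t)=-ax(t-1)$ with arbitrarily small $a>0$.

## 1.2 Prior work

The classical theory is presented in [3]. Longer windows exploit the fact that the history is itself a solution, which gives delay-dependent criteria [3, 4]. For delay difference equations, extended Razumikhin conditions are necessary and sufficient [5], and neural certificates are verified in that setting in [6]. In continuous time, the closest results we know are [1, Proposition 6.6] and its variant in [2], which assumes that the history stays outside a small ball. Both are upper bounds on the discretization error.

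Bliman [7] characterized strong delay-independent stability by Krasovskii functionals of a state augmented with delayed copies. The sufficiency part of our Theorem 3.1 adapts this augmentation to Razumikhin conditions. Our Lemma 2.3 is a several-point version of the pointwise degeneracy problem studied by Popov [8]. For commensurate delays, linear relations among solutions are treated algebraically in [9]. The technique of hiding a bump between sample points is standard in information-based complexity [10].

## 1.3 Contribution

Chapter 3 characterizes the systems with a local sampled certificate in the sense of Definition 2.1. This definition covers both the discretized Razumikhin condition and the sampled Krasovskii functionals proposed in [1, Section 6.6]. The main part is necessity: every such certificate proves delay-independent stability. For sampled Krasovskii functionals, the linearization must even have a finite spectrum.

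Chapter 4 shows on the scalar example that the grid spacing of order $g^{-1/2}$ required in [1] is optimal. Chapter 5 replaces the bound on $g$ by a lower bound on the current state. For commensurate delays, adaptive sampling then needs only logarithmically many samples, and the scalar example shows that fixed samples cannot match this.

# 2 Delay equations and sampled certificates

This chapter fixes the setting and describes which sample vectors occur along solutions.

## 2.1 Basics

Let $0=\tau_0<\tau_1<\dots<\tau_m=r$ and consider
$$\dot x(t)=f\big(x(t),x(t-\tau_1),\dots,x(t-\tau_m)\big),\qquad x(t)\in\mathbb R^n, \tag{2.1}$$
with continuous initial histories $\psi$ on $[-r,0]$. We write $|\cdot|$ for the Euclidean norm and $\|x\|_I=\sup_I|x|$. Throughout, $f$ is Lipschitz, $f(0)=0$, and $f$ is differentiable at $0$. We fix $L_f$ with $|f(\xi)|\le L_f\max_k|\xi_k|$. The linearization is
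$$\dot y(t)=\sum_{k=0}^m A_k\,y(t-\tau_k). \tag{2.2}$$
The remainder $\Delta(t)=\dot x(t)-\sum_kA_kx(t-\tau_k)$ is $o(\max_k|x(t-\tau_k)|)$. Gronwall's inequality therefore gives, uniformly on bounded time intervals,
$$x(\psi)=y(\psi)+o(\|\psi\|_\infty). \tag{2.3}$$

For $\mu\in\mathbb C$ put
$$A(\mu)=\sum_kA_ke^{-\mu\tau_k},\qquad \sigma^*=\sup\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}A(\mu),\ \operatorname{Re}\mu\ge0\}.$$
The characteristic roots are the $\lambda$ with $\lambda\in\operatorname{spec}A(\lambda)$. We call (2.2) *strongly delay-independent stable* if $\sigma^*<0$. For one delay this is the usual notion [7]. In general it implies stability after all delays are multiplied by any common positive factor. Let $\Gamma$ be the finite set of numbers that are eigenvalues of $A(\mu)$ for every $\mu$.

Let $S$ be the set of nonnegative integer combinations of the delays, and write $A(\mu)^j=\sum_{s\in S}A^{(j)}_se^{-\mu s}$. The fundamental solution $X$ vanishes for $t<0$ and has $X(0)=I$. Picard iteration gives
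$$X(t)=\sum_{s\in S,\ s\le t}\ \sum_{j\ge0}A_s^{(j)}\frac{(t-s)^j}{j!}. \tag{2.4}$$
The inner series are entire, because $\|A_s^{(j)}\|\le(\sum_k\|A_k\|)^j$. The function $X$ is continuous on $[0,\infty)$, and off $S$ it satisfies $\dot X(t)=\sum_kA_kX(t-\tau_k)=\sum_kX(t-\tau_k)A_k$.

## 2.2 Sampled certificates

We let $V$ depend on several samples. For offsets $0=\theta_0<\dots<\theta_p$ write $\mathbf x(t)=(x(t-\theta_0),\dots,x(t-\theta_p))$. A function $V:\mathbb R^{n(p+1)}\to\mathbb R$ is of *quadratic type* if, for some $c_1,c_2>0$,
$$V(0)=0,\qquad V(\xi)\ge c_1|\xi_0|^2,\qquad |V(\xi)-V(\xi')|\le c_2(|\xi|+|\xi'|)\,|\xi-\xi'|. \tag{2.5}$$
This includes every convex function between two positive definite quadratic forms, and hence the neural candidates of [1]. We write $D^+$ for the upper right derivative in time. Along a differentiable curve, $D^+V$ depends only on the position and the velocity, since $V$ is locally Lipschitz.

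**Definition 2.1** A function $V$ of quadratic type is a *sampled certificate* if there are offsets $s_1,\dots,s_K>0$, with $K\ge0$, and constants $q>1$, $\alpha>0$, $\rho>0$, $T>\max_{i,j}\{\theta_i,\theta_i+s_j\}$ with the following property. For every solution of (2.1) and every $t\ge T$ with $\|x\|_{[-r,t]}\le\rho$,
$$V(\mathbf x(t-s_j))\le qV(\mathbf x(t))\ \text{ for all } j\quad\Longrightarrow\quad D^+V(\mathbf x(t))\le-\alpha V(\mathbf x(t)). \tag{2.6}$$

The case $p=0$ is the discretized Razumikhin condition of [1], and $K=0$ is a sampled Krasovskii functional. The condition is imposed only on small true solutions, and only after a warm-up time $T$ of our choice.

**Lemma 2.2** *Suppose (2.6) holds with some $\alpha\ge0$. Then there is $W$ of quadratic type such that, for every solution $y$ of (2.2) and every $t\ge T$,*
$$W(\mathbf y(t))>0\ \text{ and }\ W(\mathbf y(t-s_j))<qW(\mathbf y(t))\ \text{ for all } j\quad\Longrightarrow\quad D^+W(\mathbf y(t))\le-\alpha W(\mathbf y(t)).$$

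**Proof** The functions $\epsilon^{-2}V(\epsilon\,\cdot)$ satisfy (2.5) with the same constants. By Arzelà–Ascoli, they converge locally uniformly to some $W$ along a sequence $\epsilon\to0$.

Let $y=y(\psi)$ satisfy the strict inequalities at $t$. They persist on some interval $[t,t+\delta]$. By (2.3), for small $\epsilon$ in the sequence, the solution $x=x(\epsilon\psi)$ is bounded by $\rho$ up to time $t+\delta$ and satisfies the premise of (2.6) on $[t,t+\delta]$. Hence $V(\mathbf x(t+h))\le e^{-\alpha h}V(\mathbf x(t))$ for $0\le h\le\delta$. Divide by $\epsilon^2$ and pass to the limit. □

## 2.3 Samples of solutions

If $A(\mu)v=\lambda v$, then $e^{\lambda t}v$ is a solution when $\mu=\lambda$. The next lemma shows that finitely many samples essentially cannot detect whether $\mu=\lambda$.

**Lemma 2.3** *Let $u_1,\dots,u_N\in[0,T]$ be distinct, and let $\mathcal L\subset\mathbb R^{nN}$ be the space of vectors $(y(T-u_i))_i$, where $y$ solves (2.2). There is a polynomial $P\neq0$ such that*
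$$A(\mu)v=\lambda v,\quad P(\lambda)\ne0\quad\Longrightarrow\quad\big(\operatorname{Re}(\zeta e^{-\mu u_i}v)\big)_i\in\mathcal L\ \text{ for all }\zeta\in\mathbb C.$$
*If $\Gamma=\emptyset$, then $\mathcal L=\mathbb R^{nN}$.*

**Proof** Let the real row vectors $c_1,\dots,c_N$ define a functional that annihilates $\mathcal L$. Put $c(\mu)=\sum_ic_ie^{-\mu u_i}$. For $h\ge r$, the columns of $X(\cdot+h)$ are solutions with continuous initial histories. Therefore
$$Z(t):=\sum_ic_iX(t-u_i)=0\qquad\text{for }t\ge T+r.$$
The set $\Sigma=\{u_1,\dots,u_N\}+S$ is locally finite. Write $c(\mu)A(\mu)^j=\sum_{s\in\Sigma}C_s^{(j)}e^{-\mu s}$. By (2.4), $Z$ is piecewise analytic, and its $j$-th derivative jumps by $C_s^{(j)}$ at $s$. Hence $C_s^{(j)}=0$ for all $s>T+r$ and all $j$.

Let $E$ be the finite-dimensional space of row-valued exponential sums with real coefficients and exponents in $\Sigma\cap[0,T+r]$. Its subspace
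$$E_0=\{c'\in E: c'A^j\in E\text{ for all }j\}$$
is invariant under right multiplication by $A(\cdot)$, and we have just shown that $c\in E_0$. Let $P$ be the characteristic polynomial of this operator on $E_0$, with $P=1$ if $E_0=\{0\}$. It does not depend on $c$. By Cayley–Hamilton,
$$c(\mu)P(A(\mu))=0\qquad\text{for all }\mu.$$
Applying this to $v$ gives $c(\mu)v=0$. So every functional that annihilates $\mathcal L$ annihilates the stated vector.

If $\Gamma=\emptyset$, then $\det P(A(\mu))$ is a product of nonzero entire functions. Thus $c(\mu)\equiv0$, and all $c_i$ vanish. □

**Corollary 2.4** *If $\Gamma=\emptyset$, then for every $\rho>0$ the vectors $(x(T-u_i))_i$ of solutions of (2.1) with $\|x\|_{[-r,T]}\le\rho$ fill a neighbourhood of the origin.*

**Proof** Choose histories $\psi_\xi$, linear in $\xi$, such that $y(\psi_\xi)$ has the sample vector $\xi$. By (2.3), the sample vector of $x(\psi_\xi)$ is a continuous function $G(\xi)=\xi+o(|\xi|)$. For small $\delta$ and $|\xi^*|\le\delta/2$, the map $\xi\mapsto\xi^*+\xi-G(\xi)$ sends the closed ball of radius $\delta$ into itself. Brouwer's theorem gives $G(\xi)=\xi^*$ for some $\xi$ in that ball. □

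In [1, Section 6.5], training on uncorrelated data is regarded as more conservative than training along trajectories. When $\Gamma=\emptyset$, the two impose the same condition near the origin once all trajectories are considered.

# 3 Systems with a sampled certificate

We first prove the characterization and then apply it to the constructions in [1].

## 3.1 Characterization

**Theorem 3.1** *For system (2.1) the following are equivalent.*

1. *There is a sampled certificate.*
2. *The linearization is strongly delay-independent stable, that is, $\sigma^*<0$.*
3. *There is a sampled certificate that is a positive definite quadratic form.*

**Proof** Clearly 3 implies 1.

*1 implies 2.* Take $W$ from Lemma 2.2. Let $U$ consist of all $\theta_i$, $\theta_i+s_j$ and $\theta_i+\tau_k$, and enlarge $T$ so that $T>\max U$. Call $(\lambda,\mu)$ *realizable* if there is $v\ne0$ with $A(\mu)v=\lambda v$ such that, for each $\zeta\in\mathbb C$, some solution of (2.2) satisfies
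$$y(T-u)=\operatorname{Re}(\zeta e^{-\mu u}v)\qquad\text{for all }u\in U. \tag{3.1}$$
We use the following claim, whose proof comes next.

**Claim** *If $(\lambda,\mu)$ is realizable, and $\operatorname{Re}\mu\ge0$ or $K=0$, then $\operatorname{Re}\lambda\le-\alpha/2$.*

Put $w=(e^{-\mu\theta_i}v)_i$ and $\Phi(\zeta)=W(\operatorname{Re}(\zeta w))$. By (2.2), a solution with (3.1) has
$$\mathbf y(T)=\operatorname{Re}(\zeta w),\qquad\mathbf y(T-s_j)=\operatorname{Re}(\zeta e^{-\mu s_j}w),\qquad\dot{\mathbf y}(T)=\operatorname{Re}(\lambda\zeta w).$$
Consider the open set
$$O=\{\zeta:\Phi(\zeta)>0,\ \Phi(\zeta e^{-\mu s_j})<q\Phi(\zeta)\text{ for all }j\}.$$
By Lemma 2.2, the function $h\mapsto e^{\alpha h}\Phi(\zeta e^{\lambda h})$ is nonincreasing on every interval on which $\zeta e^{\lambda h}\in O$.

Let $M(\varrho)=\max_{|\zeta|\le\varrho}\Phi(\zeta)$. By (2.5), $M$ is continuous and $0<M(\varrho)\le C\varrho^2$ for $\varrho>0$. Every maximizer $\zeta$ belongs to $O$, because $q>1$ and either $|e^{-\mu s_j}|\le1$ or $K=0$. With $\beta=-\operatorname{Re}\lambda$, we obtain for all sufficiently small $h>0$
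$$M(\varrho e^{\beta h})\ge\Phi(\zeta e^{-\lambda h})\ge e^{\alpha h}M(\varrho).$$
Thus the continuous function $h\mapsto e^{-\alpha h}M(e^{\beta h})$ has nonnegative right Dini derivatives, so it is nondecreasing. It is positive and at most $Ce^{(2\beta-\alpha)h}$. Hence $2\beta\ge\alpha$, which proves the claim.

If $\lambda\in\Gamma$, then $(\lambda,\lambda)$ is realized by the solutions $\operatorname{Re}(\zeta e^{\lambda(t-T)}v)$. The claim therefore excludes $\operatorname{Re}\lambda\ge0$.

Now let $\operatorname{Re}\mu\ge0$ and $\lambda\in\operatorname{spec}A(\mu)\setminus\Gamma$. Take $P$ from Lemma 2.3 for the offsets $U$. For each root $\lambda'\notin\Gamma$ of $P$, the zeros of $\det(\lambda'I-A(\cdot))$ are isolated. Choose $\mu_l\to\mu$ in the closed right half-plane, avoiding all these zeros, and choose eigenvalues $\lambda_l\to\lambda$ of $A(\mu_l)$. For large $l$ we have $\lambda_l\notin\Gamma$, and therefore $P(\lambda_l)\ne0$. So $(\lambda_l,\mu_l)$ is realizable, and in the limit $\operatorname{Re}\lambda\le-\alpha/2$. Since $\Gamma$ is finite, $\sigma^*<0$.

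*2 implies 3.* The closure of $\{A(i\omega):\omega\in\mathbb R\}$ is a compact set of Hurwitz matrices. Moreover, $A(-\eta+i\omega)\to A(i\omega)$ uniformly in $\omega$ as $\eta\to0$. Hence there are $\eta,\beta,C>0$ with
$$\|e^{tA(-\eta+i\omega)}\|\le Ce^{-\beta t}\qquad\text{for all }t\ge0,\ \omega\in\mathbb R. \tag{3.2}$$

For $R>r$, the set $S_R=S\cap[0,R]$ has at most $(1+R/\tau_1)^m$ elements. Take these as the $\theta_i$, and take the elements of $S\cap(R,R+r]$ as the $s_j$. Let $q=2$ and $T>2R+r$. The variables $z_s(t)=e^{-\eta s}x(t-s)$, $s\in S_R$, satisfy $\dot z=\mathcal Az+d+d'$, where
$$(\mathcal Az)_s=\sum_{k:\,s+\tau_k\le R}A_ke^{\eta\tau_k}z_{s+\tau_k},\qquad d_s=e^{-\eta s}\sum_{k:\,s+\tau_k>R}A_kx(t-s-\tau_k),\qquad d'_s=e^{-\eta s}\Delta(t-s).$$

We bound $e^{t\mathcal A}$ uniformly in $R$. Let $\tilde{\mathcal A}$ be given by the same formula without the restriction on $k$, acting on absolutely summable families indexed by $s\in\mathbb R$. Extend $z$ by zero. A chain $s,\ s+\tau_{k_1},\ s+\tau_{k_1}+\tau_{k_2},\dots$ that starts and ends in $S_R$ stays in $S_R$. So $e^{t\mathcal A}z$ is the restriction of $e^{t\tilde{\mathcal A}}z$ to $S_R$.

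Under the transform $\hat z(\omega)=\sum_sz_se^{i\omega s}$, the operator $\tilde{\mathcal A}$ becomes multiplication by $A(-\eta+i\omega)$. Furthermore, $\sum_s|z_s|^2$ is the mean value of $|\hat z|^2$ over $\mathbb R$. Thus (3.2) gives $\|e^{t\mathcal A}\|\le Ce^{-\beta t}$.

Define
$$V=z^\top Qz=\int_0^\infty|e^{t\mathcal A}z|^2dt,\qquad\text{so that}\qquad\mathcal A^\top Q+Q\mathcal A=-I.$$
Since $\|\mathcal A\|\le\sum_k\|A_k\|e^{\eta\tau_k}$, we have $c_Q|z|^2\le V\le C_Q|z|^2$ with positive constants independent of $R$.

Suppose the premise of (2.6) holds. Then
$$|x(t-s_j)|\le|z(t-s_j)|\le(2C_Q/c_Q)^{1/2}|z(t)|.$$
Since $d_s=0$ for $s\le R-r$, it follows that $|d|\le C'|S_R|^{1/2}e^{-\eta R}|z(t)|$, with $C'$ independent of $R$. Fix $R$ so large that $|d|\le|z(t)|/(8C_Q)$.

Every value $x(t-s)$ with $s\in S_{R+r}$ is now bounded by a fixed multiple of $|z(t)|$. For small $\rho$ we therefore also have $|d'|\le|z(t)|/(8C_Q)$. Consequently
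$$\dot V=-|z|^2+2z^\top Q(d+d')\le-\tfrac12|z|^2\le-\frac{V}{2C_Q}.\qquad\square$$

## 3.2 Consequences

For $\dot x(t)=-bx(t)-ax(t-\tau)$ we have $\sigma^*=|a|-b$. A sampled certificate therefore exists exactly when $|a|<b$. For $b=0$, the continuous Razumikhin condition on a window of length $2\tau$ proves stability whenever $0<a\tau<1$ [3]. No grid recovers any part of this range. So the converse theorem of [5] has no analogue for fixed samples in continuous time.

Next, $A(\mu)\to A_0$ as $\mu\to+\infty$, so a certificate forces $A_0$ to be Hurwitz. For the inverted pendulum of [1, Section 6.7], $A_0$ is the open-loop matrix, which has a positive eigenvalue. Thus there is no sampled certificate for any positive delay and any gain, even when the closed loop is stable. This is compatible with the zero test losses in [1], which concern finitely many trajectories.

Sampled Krasovskii functionals are more restrictive still.

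**Proposition 3.2** *Suppose (2.6) holds for a function of quadratic type with $K=0$ and some $\alpha\ge0$. Then $\det(\lambda I-A(\lambda))$ is a polynomial, so (2.2) has finitely many characteristic roots.*

**Proof** The claim in the proof of Theorem 3.1 does not use $\alpha>0$, and for $K=0$ it applies to all $\mu\in\mathbb C$. The same approximation argument shows that every eigenvalue of every $A(\mu)$ lies in $\Gamma$ or in the closed left half-plane.

For each $h\ge0$, the entire function $\mu\mapsto\operatorname{tr}e^{hA(\mu)}$ is therefore bounded, and hence constant. Differentiating in $h$ shows that every $\operatorname{tr}A(\mu)^j$ is constant. So the characteristic polynomial of $A(\mu)$ does not depend on $\mu$. □

# 4 Number of samples under a decay bound

We now restore the assumption of [1, Proposition 6.6] and count samples for
$$\dot x(t)=-ax(t-1),\qquad a>0. \tag{4.1}$$
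Fix integers $R\ge2$ and $T\ge R+2$. We shift time so that the test takes place at time $0$ and the initial history is given on $[-T,-T+1]$.

A *rule with $K$ samples* reads $x(0)$ and $x(-1)$, and then $K$ further values at times in $[-R,0]$. Each of these times may be any deterministic function of the values already read.

Let $V:\mathbb R\to\mathbb R$ be locally Lipschitz, zero at $0$ and positive elsewhere, and let $q>1$ and $\alpha>0$. The rule *passes* on $x$ if it reads a value with $V>qV(x(0))$, or if $D^+V\le-\alpha V$ at time $0$. Otherwise it *fails*. Passing corresponds to zero Razumikhin loss at time $0$.

## 4.1 Step solutions

Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $J=(u,u+\delta)\subset(-1,0)$ put $\phi_J(t)=\phi((t-u)/\delta)$ and
$$Y_J(t)=\sum_{k\ge0}(-a)^{-k}\phi_J^{(k)}(t+k),\qquad t\le0.$$
The sum is locally finite, and $\dot Y_J(t)+aY_J(t-1)=a\phi_J(t-1)=0$. We continue $Y_J$ to $t>0$ as a solution.

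At times $t\le0$ outside $J+\mathbb Z$, the value $Y_J(t)$ is $1$ if $t\ge\sup J$ and $0$ otherwise. On $J-k$ with $k\ge1$, the supremum of $|Y_J|$ is $H_k\delta^{-k}$, where $H_k=a^{-k}\|\phi^{(k)}\|_\infty>0$. With $C_1=\max(1,H_1,\dots,H_T)$ we get
$$\|Y_J\|_{[-T,0]}\le C_1|J|^{-T}. \tag{4.2}$$

**Lemma 4.1** *For every rule with $K$ samples and every $\eta>0$, there is an open interval $J\subset(-1,0)$ with $|J|\ge2^{-K}$ such that the rule fails on $\eta Y_J$, for all $V,q,\alpha$. If the sample times are fixed, one can take $|J|\ge1/(K+1)$.*

**Proof** Answer $x(0)=\eta$ and $x(-1)=0$, and start with $I=(-1,0)$. If a requested time $t$ lies in $I+\mathbb Z$, it splits $I$ modulo $1$ into two open intervals, and we replace $I$ by a longer one. In either case, answer $\eta$ if $t\ge\sup I$ and $0$ otherwise.

Let $J$ be the final interval. All answers agree with $\eta Y_J$. Every value read is $0$ or $\eta$, and $\dot x(0)=-ax(-1)=0$. Thus $D^+V=0>-\alpha V(\eta)$, and the rule fails. For fixed times, take a longest gap between them modulo $1$. □

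## 4.2 The square-root law

We say that $x$ has *decay constant* $g$ if
$$\|x\|_{[b-2,\,b-2+R]}\le g\,\|x\|_{[b,\,b+R]}\qquad\text{for all }b\ge-T+2. \tag{4.3}$$
This is assumption (6.5) of [1] for the shift $2r$, which is the only shift that enters the bound there. Part (i) below specializes that bound and is included for comparison.

**Theorem 4.2** *Let $0<a\le1/e$.*

*(i) The rule with $K=\lceil aR\sqrt g\,\rceil$ equally spaced samples passes on every solution with decay constant $g$, for $V(x)=x^2$, $q=2$ and $\alpha=a/2$.*

*(ii) There is $C=C(a,T)$ such that, for all $K\ge1$, $\rho>0$ and $V,q,\alpha$, every rule with $K$ samples fails on some solution that is bounded by $\rho$ and has decay constant $CK^2$.*

**Proof** (i) Let $M=\|x\|_{[-R,0]}$, and suppose that all samples are at most $\sqrt2|x(0)|$ in absolute value. Since $\ddot x(t)=a^2x(t-2)$, linear interpolation gives
$$M\le\sqrt2|x(0)|+\tfrac18(R/K)^2a^2gM\le\sqrt2|x(0)|+M/8.$$
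Hence $aM\le0.6|x(0)|$. The identity $\dot x(0)=-ax(0)-a^2\int_{-2}^{-1}x(s)\,ds$ then gives $\dot V\le-0.8\,aV$.

(ii) We add to the solution of Lemma 4.1 a much larger one, which the rule does not see and which enforces (4.3).

*Positive times.* The function $y(t)=e^tX(t)$ is nonnegative and nondecreasing. Indeed, suppose this holds up to an integer $k\ge0$. On $(k,k+1)$ we have $\dot y(t)=y(t)-ae\,y(t-1)\ge y(t)-y(k)$. This gives first $y\ge y(k)$ and then $\dot y\ge0$. It follows from (4.1) that also $X\le1$.

For $t\ge-1$ we have $Y_J(t)=\int X(t-s)\phi_J'(s)\,ds$, since both sides equal $\phi_J$ on $[-1,0]$ and solve (4.1) afterwards. Therefore
$$0\le Y_J\le1\ \text{ and }\ e^tY_J(t)\text{ is nondecreasing on }[-1,\infty). \tag{4.4}$$

*The hidden solution.* Put
$$c_0=\min\{1,H_1,\dots,H_T,e^{-3}\}/2,\qquad\kappa=\frac{\rho}{2C_1(4K)^T},\qquad\eta=\frac{\kappa c_0}{2C_12^{KT}}.$$
Take $J$ from Lemma 4.1 for this $\eta$. By (4.2) and (4.4), $|\eta Y_J|\le\kappa c_0/2$ on $[-T,\infty)$.

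Choose $\nu$ with $2K\le2^\nu<4K$ and divide $(-1,0)$ into $2^\nu$ equal open cells. At least $2^{\nu-1}\ge\nu$ of them contain, modulo $1$, no time that the rule reads on $\eta Y_J$. Choose such cells $J_1,\dots,J_\nu$, ordered from left to right, and set
$$Z(t)=\sum_{i=1}^\nu2^{-i}Y_{J_i}(t-1),\qquad x=\eta Y_J+\kappa Z.$$
For $t\le0$, the function $Z$ vanishes outside the intervals $J_i-k$ with $k\ge0$, which we call *pulses*. The rule therefore reads the same values on $x$ as on $\eta Y_J$, and it fails.

*The decay constant.* Give the pulse $J_i-k$ the weight $2^{\nu(k+1)-i}$. The supremum of $|Z|$ on this pulse is $H_{k+1}$ times its weight. The weights halve from each pulse to the next on its right, and the last pulse has weight $1$.

Let $w(b)$ be the largest weight of a pulse meeting $[b,\infty)$, with $w(b)=1$ if there is none. For $-T\le b\le2$ we have
$$\|Z\|_{[b,\infty)}\le C_1w(b),\qquad w(b-2)\le4^\nu w(b),\qquad\|Z\|_{[b,b+2]}\ge c_0w(b). \tag{4.5}$$
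The first two bounds follow from the weights and (4.4). For the third, suppose that some pulse is contained in $[b,\infty)$. The first such pulse lies in $[b,b+2]$ and has weight at least $w(b)/2$. If there is no such pulse, then $b>-1$ and $w(b)=1$. In this case (4.4) and $Y_{J_1}(0)=1$ give $Z(b+2)\ge e^{-3}/2$.

Since $w(-T)\le(4K)^T$, the solution $x$ is bounded by $\rho$. For $-T+2\le b\le2$, (4.5) yields
$$\|x\|_{[b,b+R]}\ge\tfrac12\kappa c_0w(b),\qquad\|x\|_{[b-2,b-2+R]}\le2\kappa C_14^\nu w(b).$$
So (4.3) holds for these $b$ with $g=64C_1K^2/c_0$. For $t\ge2$, (4.4) gives $0\le x(t-2)\le e^2x(t)$, which covers $b\ge2$. □

Proposition 6.6 of [1] requires $g\tau_V^2$ to be small. Theorem 4.2 shows that the resulting order $\sqrt g$ of samples cannot be lowered by a better estimate, another function $V$, an irregular grid, or a deterministic adaptive choice of the sample times.

# 5 Adaptive sampling

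In the last construction, $|x(0)|$ is tiny compared with the history. We now drop (4.3) and measure the cost in terms of the size of the current state. In this setting adaptivity does help.

## 5.1 A bisection rule

The rule below looks for a past value that refutes the Razumikhin premise. It is built on the pairing with the adjoint equation that underlies the variation-of-constants formula [3].

**Theorem 5.1** *Suppose that $\tau_k=k\tau$ and that (2.2) is exponentially stable. For every $\Lambda>1$ there are an integer $N$, a radius $\rho>0$ and a deterministic adaptive rule with the following property. Let $0<\varepsilon\le1$, and let a solution of (2.1) and a time $t\ge(N+m)\tau$ satisfy*
$$\|x\|_{[t-(N+2m)\tau,\ t]}\le\rho,\qquad|x(t)|\ge\varepsilon\rho.$$
*Then the rule finds $s\in[0,(N+m)\tau]$ with $|x(t-s)|>\Lambda|x(t)|$ after at most $(N+m)(\lceil\log_2(1/\varepsilon)\rceil+2)$ samples. The rule does not depend on $\varepsilon$.*

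**Proof** Rescale time so that $\tau=1$, and shift it so that the current time is $N\ge m$. Then $x$ is $L_f\rho$-Lipschitz on $[-m,N]$. For $u\in[0,1]$ define
$$F(u)=\sum_{j=0}^{N-1}X(N-j-u)\,x(j+u),\qquad B(u)=\max_{-m\le i<N}|x(i+u)|.$$
To *probe* $u$ means to read the $N+m$ values in $B(u)$. These determine $F(u)$. By telescoping,
$$F(1)-F(0)=x(N)-X(N)x(0). \tag{5.1}$$

For $0<u<1$, differentiate $F$ using $\dot X(t)=\sum_kX(t-k)A_k$. Since $X$ vanishes at negative times, the linear terms cancel except at the start of the window:
$$F'(u)=\sum_{k=1}^m\sum_{j=0}^{k-1}X(N-j-u)A_k\,x(j-k+u)+\sum_{j=0}^{N-1}X(N-j-u)\,\Delta(j+u).$$
Put $\kappa=1/(4\max(\Lambda,L_f))$. By stability, $\|X(t)\|$ decays exponentially [3]. We can therefore choose first $N$ large and then $\rho$ small such that
$$\|X(N)\|\le\kappa,\qquad|F'(u)|\le\kappa B(u). \tag{5.2}$$

The rule probes $0$ and $1$. It then repeatedly probes the midpoint of the current interval and keeps a half on which the increment of $F$ has the larger norm. It stops when it reads a value of norm greater than $\Lambda|x(N)|$.

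Suppose it has not stopped after $\ell$ bisections, and let $[u,u+2^{-\ell}]$ be the current interval. By (5.1), (5.2) and the triangle inequality,
$$|F(u+2^{-\ell})-F(u)|\ge2^{-\ell}|F(1)-F(0)|\ge\tfrac34\,2^{-\ell}|x(N)|.$$
The point $u$ has been probed, so $B\le\Lambda|x(N)|+L_f\rho2^{-\ell}$ on the interval. Hence (5.2) also gives
$$|F(u+2^{-\ell})-F(u)|\le\tfrac14\,2^{-\ell}\big(|x(N)|+\rho2^{-\ell}\big).$$
Together these imply $2|x(N)|\le\rho2^{-\ell}$, which is impossible once $2^{-\ell}\le\varepsilon$. □

If $c_1|\xi|^2\le V(\xi)\le c_2|\xi|^2$ on $\mathbb R^n$, take $\Lambda^2=qc_2/c_1$. The sample found then violates the Razumikhin premise, so the test is passed at every nonzero state covered by the theorem. This applies to the delayed pendulum whenever its linearized closed loop is exponentially stable.

## 5.2 Lower bounds

**Proposition 5.2** *Consider (4.1), with $R$, $T$ and $C_1$ as in Chapter 4. Suppose that, for some $V,q,\alpha$, a rule with $K$ samples passes on all solutions with $\|x\|_{[-T,0]}\le\rho$ and $|x(0)|\ge\varepsilon\rho$. Then*
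$$K\ge\frac1T\log_2\frac1{C_1\varepsilon}.$$
*If its sample times are fixed, then $K+1\ge(C_1\varepsilon)^{-1/T}$.*

**Proof** By Lemma 4.1, the rule fails on $x=\varepsilon\rho Y_J$, which has $x(0)=\varepsilon\rho$. So $\|x\|_{[-T,0]}>\rho$, and (4.2) gives $C_1\varepsilon|J|^{-T}>1$. Insert $|J|\ge2^{-K}$, or $|J|\ge1/(K+1)$ for fixed times. □

For a stable equation (4.1) and sufficiently large fixed $R$ and $T$, the optimal number of adaptive samples is thus $\Theta(\log(1/\varepsilon))$. Fixed sample times require exponentially more.

# 6 Summary and future work

## 6.1 Summary

Local certificates of quadratic type with finitely many fixed samples exist exactly for systems whose linearization is strongly delay-independent stable. The decay assumption in [1, Proposition 6.6] is therefore indispensable, and the scalar example shows that the sample count $\sqrt g$ it leads to has the optimal order. For commensurate delays and an exponentially stable linearization, bisection passes the test near the equilibrium at a cost logarithmic in the inverse size of the state.

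## 6.2 Future work

The quantitative lower bounds are proved for a scalar equation and deterministic rules. We have not determined the exponent of $g$ for each individual system, nor the effect of randomization. The bisection rule uses a common grid for the delays, and we leave open whether logarithmically many samples suffice for incommensurate delays.
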